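# Beyond the Gaussian Reference: Spectral Uncertainty and the Step Complexity of Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the Gaussian source with matched covariance limits the performance of deterministic diffusion sampling (DDIM), and whether it identifies a good schedule. Both answers are negative. On every nondegenerate Gaussian in $\mathbb R^d$, DDIM needs $\Omega(\sqrt d)$ steps under any schedule. We show that this barrier is unstable. If the covariance spectrum fluctuates smoothly from sample to sample by a relative amount $\delta$, the number of steps needed for constant total variation error is $\min\{\sqrt d,1/\delta\}$ up to logarithmic factors, although the overall covariance is unchanged. The upper bound follows from a convergence theorem for arbitrary sources, in which the dimension is replaced by the mutual information of a latent variable and by the sensitivity of the source to variance shrinkage. We then give a source on which the Gaussian-optimal tangent law needs $\Omega(d^{1/4})$ steps, while a geometric schedule needs $O(\log^3 d)$. Finally, we construct sources within $e^{-cd}$ of a Gaussian that DDIM samples with Kullback–Leibler error $e^{-cd}$ in a constant number of steps.

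## I. Introduction

The cost of a diffusion model is governed by the number of steps in its reverse process, and a schedule decides where these steps are placed. For the deterministic DDIM sampler [1], the effect of the schedule can be computed exactly when the source is Gaussian. Gaussian sources are therefore used both to design schedules [2]–[4] and to prove lower bounds [5].

Sun, Poor and Zhang [2] proposed a justification for this practice. Using the Cramér–Rao inequality, they argued that the Gaussian minimizes the leading path-space Kullback–Leibler (KL) error of a stochastic sampler among sources with a given covariance. They then optimized the Gaussian output error of DDIM and obtained a tangent law. This leaves open whether the Gaussian is a limit for the *output* of DDIM, and whether its optimal schedule serves other sources with the same covariance.

Existing guarantees do not decide this. DDIM reaches total variation (TV) error $\varepsilon$ in $\tilde O(d/\varepsilon)$ steps [6], and $d$ can be replaced by the intrinsic dimension of the support [7]. The latter gives no gain for full-dimensional sources. Stochastic samplers have information-theoretic bounds [8]–[10], and dimension-free rates for mixtures with a common isotropic covariance [10], [11]. Exact Gaussians can be sampled in polylogarithmically many steps by changing the update rule [12], [13]. Closest to our setting, Hurault, Moreau and Peyré [4] treat Gaussian scale mixtures by a perturbative expansion of the Fréchet error at fixed dimension.

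Our starting point is the sign of the error found in [2]: DDIM shrinks every Gaussian variance. A relative shrinkage of $1/N$ can be detected from one sample in $\mathbb R^d$ when $N\ll\sqrt d$, but only if the variance is known that precisely. In standard models of natural images the variances are themselves random [14]. A slightly shrunken sample can then be a typical sample of the same source.

Theorem 2 makes this precise for the nonlinear sampler, which must infer the variances from its own biased iterates. We give three applications.

1. **Sharp step complexity (Theorem 3).** For every covariance matrix, a random spectral perturbation of size $\delta$ changes the complexity from $\sqrt d$ to $\min\{\sqrt d,1/\delta\}$, up to logarithms. The upper bound also covers mixtures with arbitrary, noncommuting covariances. To our knowledge it is the first polylogarithmic TV guarantee for unmodified DDIM on full-dimensional sources with arbitrary anisotropy.
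2. **Failure of the tangent law (Theorem 4).** The exactly optimal schedule for the Gaussian reference can need polynomially many steps where polylogarithmically many suffice.
3. **Constantly many steps (Theorem 5).** In the output KL divergence used in [2], a source can be exponentially easier than every Gaussian while being exponentially close to one.

All scores are exact. Our results concern output laws and do not contradict the path-space inequality of [2].

*Notation:* $Z\sim\mathcal N(0,\mathbf I)$ is independent of the source and its latent variables. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $T_\#p$ for the image of $p$ under $T$. Logarithms are natural, and $c,C$ are positive absolute constants.

## II. Preliminaries

Let $X\sim q$ be a source in $\mathbb R^d$ with finite second moment, and let $q_\sigma$ be the density of $Y_\sigma=X+\sigma Z$. Divide the iterate by the signal coefficient $\alpha_t$ and write $\sigma$ for $\sigma_t/\alpha_t$. The DDIM update [2, Eq. (10)] from level $\sigma$ to $\sigma'<\sigma$ becomes

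$$T(y)=y-(\sigma-\sigma')e(y),\qquad e(y)=-\sigma\nabla\log q_\sigma(y).\tag{1}$$

An $N$-step schedule is a sequence $\infty=\sigma_N>\dots>\sigma_0=0$. As in the variance-preserving setting of [2], the first step produces $\hat Y_{N-1}=\mathbb EX+\sigma_{N-1}Z$. The remaining steps use (1). We write $\hat p_j$ for the law of $\hat Y_j$, so the output law is $\hat p_0$.

A *Gaussian representation* of the source is a latent variable $\theta$ such that

$$X\mid\theta\sim\mathcal N(b_\theta,\Sigma_\theta),\qquad \Sigma_\theta\succeq0.$$

Every source has one, for example $\theta=X$ with $\Sigma_\theta=0$. For a step from $\sigma$ to $\sigma'=(1-\Delta)\sigma$, put

$$\Gamma_\theta=\sigma^2(\Sigma_\theta+\sigma^2\mathbf I)^{-1},\qquad e_\theta(y)=\Gamma_\theta(y-b_\theta)/\sigma,\qquad M_\theta=\mathbf I-\Delta\Gamma_\theta.$$

Then $0\prec\Gamma_\theta\preceq\mathbf I$, and $e_\theta(Y_\sigma)\mid\theta\sim\mathcal N(0,\Gamma_\theta)$. A bar denotes the posterior mean given $Y_\sigma=y$, and $\Pi(y)$ is the posterior covariance of $e_\theta(y)$. Differentiating the mixture density gives

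$$e=\bar e,\qquad -\sigma^2\nabla^2\log q_\sigma=\bar\Gamma-\Pi,\qquad \nabla T=\bar M+\Delta\Pi.\tag{2}$$

We also use a consequence of the Gaussian KL formula and Pinsker's inequality. If $P'$ is obtained from a Gaussian $P$ by multiplying its covariance eigenvalues by factors in $[1-x,1+x]$, with $x\le1/2$, then

$$D_{\rm KL}(P'\|P)\le dx^2/2,\qquad {\rm TV}(P',P)\le x\sqrt d/2.\tag{3}$$

## III. Lower Bound Near the Gaussian Reference

Suppose that $b_\theta=0$ and all $\Sigma_\theta$ are diagonal. A step then multiplies coordinate $\ell$ by the posterior mean of

$$\frac{\mu+\sigma\sigma'}{\mu+\sigma^2},\qquad \mu=(\Sigma_\theta)_{\ell\ell}.\tag{4}$$

This factor is nonnegative and increasing in $\mu$. For a Gaussian coordinate of fixed variance $\mu$, set $\varphi_j=\arctan(\sigma_j/\sqrt\mu)$. Multiplying the factors (4), as in [2, Lemma 1], shows that the sampler's variance at level $\sigma_j$ is

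$$(\mu+\sigma_j^2)\prod_{i>j}\cos^2(\varphi_i-\varphi_{i-1}).\tag{5}$$

**Theorem 1.** *Let $\Sigma\succ0$ and $0\le\delta<1$. Suppose that $b_\theta=0$, all $\Sigma_\theta$ are diagonal in a fixed eigenbasis of $\Sigma$, and $(1-\delta)\Sigma\preceq\Sigma_\theta\preceq(1+\delta)\Sigma$. Every schedule with*

$$N\le\min\{1/(4\delta),\sqrt d/12\}$$

*has ${\rm TV}(\hat p_0,q)>1/2$. If $\delta=0$, every schedule of any length satisfies $D_{\rm KL}(\hat p_0\|q)\ge d/(4N^2)$.*

*Proof.* The angle increments sum to $\pi/2$, and $\cos^2x\le e^{-x^2}$ on $[0,\pi/2]$. For $N\ge2$, the product in (5) at $j=0$ is therefore at most $e^{-\pi^2/(4N)}\le1-1/N$. For $N=1$ it is zero. The KL claim follows from $-x-\log(1-x)\ge x^2/2$.

By monotonicity of (4), each output coordinate is dominated in absolute value by the one obtained from the same $Z$ for the source $\mathcal N(0,(1+\delta)\Sigma)$. Writing $S(x)=x^\top\Sigma^{-1}x$, we obtain

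$$S(\hat Y_0)\le\Big(1-\frac3{4N}\Big)|Z|^2,\qquad S(\Sigma_\theta^{1/2}Z)\ge\Big(1-\frac1{4N}\Big)|Z|^2.$$

When $\big||Z|^2/d-1\big|<1/(4N)$, these two values lie on opposite sides of $d(1-1/(2N))$. Chebyshev's inequality gives ${\rm TV}\ge1-64N^2/d>1/2$. ∎

## IV. Information-Based Analysis of General Sources

### A. One-Step Analysis

The first lemma shows that a DDIM step is nearly an exact step for a source with slightly smaller conditional variances.

**Definition 1.** Let $q^{\sigma,\Delta}$ be the source obtained by replacing each $\Sigma_\theta$ with $\Sigma_\theta(\mathbf I-\Delta^2\Gamma_\theta)$. The *shrinkage sensitivity* of the representation is

$$\beta=\sup_{\sigma>0,\ 0<\Delta\le1/2}\Delta^{-2}\,{\rm TV}(q^{\sigma,\Delta},q).$$

By (3), $\beta\le\sqrt d/2$. It can be much smaller, because the distance is measured after averaging over $\theta$.

When $\Delta\Gamma_\theta\preceq\mathbf I/2$ for all $\theta$, put $G_\theta=\Gamma_\theta M_\theta^{-1}$. With expectations over $(\theta,Y_\sigma)$, define

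$$V=\mathbb E\operatorname{tr}\Pi,\qquad W=\mathbb E\|\Pi\|_F^2,\qquad Q=\mathbb E|(G_\theta-\bar G)e_\theta|^2,\qquad \mathcal E=\tfrac12(9V+W+Q).$$

**Lemma 1.** *If $0<\Delta\le1$ and $\Delta\Gamma_\theta\preceq\mathbf I/2$ for all $\theta$, then*

$${\rm TV}\big(T_\#q_\sigma,\ q^{\sigma,\Delta}*\mathcal N(0,\sigma'^2\mathbf I)\big)\le\Delta^2\mathcal E.$$

*Proof.* See Appendix A. ∎

The remainder $\mathcal E$ is controlled by the information that the noisy sample carries about $\theta$.

**Lemma 2.** *Fix $\Delta\le1/2$. For every interval $J\subset[\log\sigma_-,\infty)$ of length $L$,*

$$\int_J\mathcal E\;{\rm d}\log\sigma\le270(1+L)\,I(\theta;Y_{\sigma_-}).$$

*Proof.* See Appendix B. ∎

### B. Convergence Under a Geometric Schedule

Given $0<\sigma_-<\sigma_+$ and $N\ge3$, let $L=\log(\sigma_+/\sigma_-)$ and $h=L/(N-2)$. We use the geometric, or uniform-$\lambda$, schedule with a random offset:

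$$\sigma_j=\sigma_-e^{(j-1+U)h},\qquad1\le j\le N-1,\qquad U\sim{\rm Unif}[0,1].\tag{6}$$

Any bound on the average over $U$ also holds for some fixed offset.

**Theorem 2.** *For every source with finite second moment, every Gaussian representation, and $h\le1/2$,*

$$\mathbb E_U{\rm TV}(\hat p_1,q_{\sigma_1})\le\frac{\sqrt{\operatorname{tr}{\rm Cov}X}}{\sigma_+}+\frac{L}{N-2}\Big[270(1+L)\,I(\theta;Y_{\sigma_-})+L\beta\Big].\tag{7}$$

*Proof.* By convexity, ${\rm TV}(\hat p_{N-1},q_{\sigma_{N-1}})\le\mathbb E|X-\mathbb EX|/\sigma_+$. Each of the next $N-2$ steps has $\Delta=1-e^{-h}\le h$. Data processing, Lemma 1 and Definition 1 give

$${\rm TV}(\hat p_{j-1},q_{\sigma_{j-1}})\le{\rm TV}(\hat p_j,q_{\sigma_j})+h^2\big(\mathcal E(\sigma_j)+\beta\big).$$

The mean of $h\sum_{j=2}^{N-1}\mathcal E(\sigma_j)$ over $U$ is the integral of $\mathcal E$ over $[\log\sigma_-+h,\log\sigma_++h]$. Summing and applying Lemma 2 proves (7). ∎

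**Corollary 1.** *Suppose also that $\Sigma_\theta\succeq\frac56\mathbf I$. Let $\varepsilon\le1/2$, $\sigma_-^2=\varepsilon/(200d)$ and $\sigma_+\ge4\sqrt{\operatorname{tr}{\rm Cov}X}/\varepsilon$. Then $\mathbb E_U{\rm TV}(\hat p_0,q)\le\varepsilon$ whenever*

$$N\ge C(1+L)^2\big(1+I(\theta;X)+\beta\big)/\varepsilon.$$

*Proof.* Since $I(\theta;Y_{\sigma_-})\le I(\theta;X)$, the right side of (7) is at most $3\varepsilon/4$. The final step has $\Delta=1$ and $\Gamma_\theta\preceq\gamma\mathbf I$, where $\gamma=5\sigma_-^2\le1/(2d)$. For this step,

$$V\le\mathbb E|e_\theta|^2\le d\gamma,\qquad W\le\mathbb E|e_\theta|^4\le3d\gamma,\qquad Q\le4d\gamma.$$

By Lemma 1 and (3), it adds at most $9d\gamma<\varepsilon/4$. ∎

**Remark (Stochastic sampling).** A DDPM step with the posterior variance is a DDIM step to level $\sigma'^2/\sigma$, followed by independent noise that restores level $\sigma'$. Adding noise contracts TV, and $\Delta\le2h$. Thus (7) also holds for this sampler when $h\le1/4$, with its second term multiplied by four.

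## V. Applications

### A. Sharp Step Complexity Under Spectral Uncertainty

Let $d\ge4$. Start from a mixture of $K$ Gaussians $\mathcal N(b_\xi,\Sigma_\xi)$ with $|b_\xi|\le R$ and $\mathbf I\preceq\Sigma_\xi\preceq\kappa\mathbf I$, where $R\ge1$. The weights and eigenvectors are arbitrary. We perturb each spectrum by a random gain that is smooth within each band.

**Definition 2.** Cover $[1,\kappa]$ by the $m=\lfloor\log_{5/3}\kappa\rfloor+1$ bands $[\frac34c_i,\frac54c_i)$, where $c_i=\frac43(\frac53)^i$ and $0\le i<m$. Let $k=\lceil\log_2d\rceil$ and $0\le\delta\le1/6$. Independently of $\xi$, draw independent coefficients $a_{i,n}\sim{\rm Unif}[-\delta/k,\delta/k]$. On band $i$, set

$$g_a(\mu)=\sum_{n=0}^{k-1}a_{i,n}v^n,\qquad v=2(\mu/c_i-1)\in[-\tfrac12,\tfrac12).$$

The *$\delta$-perturbed source* has $\theta=(\xi,a)$ and

$$X\mid\theta\sim\mathcal N\big(b_\xi,\ \Sigma_\xi(\mathbf I+g_a(\Sigma_\xi))\big).$$

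Since $|g_a|\le\delta$, each eigenvalue changes by a relative amount of at most $\delta$. Since $\mathbb Eg_a=0$, the source has exactly the mean and covariance of the original mixture.

The next lemma bounds $\beta$ for these sources and for classical scale mixtures. The *variation* of a density $\varpi$ on $\mathbb R^n$ is $\sum_i\int|\partial_i\varpi|$, with derivatives understood as measures.

**Lemma 3.** *(a) The $\delta$-perturbed source satisfies*

$$\beta\le11mk^2/\delta,\qquad I(\theta;X)\le\log K+mk\log d+1.$$

*(b) Suppose $\theta=(\xi,s)$, $b_\theta=b_\xi$ and $\Sigma_\theta=\sum_is_iP_{\xi,i}$, where for each $\xi$ the $P_{\xi,i}$ are mutually orthogonal projections. If, given $\xi$, the vector $(\log s_i)_i$ has a density of variation at most $\mathcal V$, then $\beta\le3\mathcal V$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Let $q$ be a $\delta$-perturbed source, $\varepsilon\le1/2$, and $\Lambda=\log(d\kappa R/\varepsilon)$. The schedule (6), with endpoints depending only on $d,\kappa,R,\varepsilon$, achieves $\mathbb E_U{\rm TV}(\hat p_0,q)\le\varepsilon$ whenever*

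$$N\ge\frac{C\Lambda^5}{\varepsilon}\Big(\log K+\min\Big\{\sqrt d,\frac1\delta\Big\}\Big).\tag{8}$$

*Conversely, if the original source is any single centered Gaussian, every schedule with TV error at most $1/2$ has $N>\frac1{12}\min\{\sqrt d,1/\delta\}$.*

*Proof.* Apply Corollary 1 with $\sigma_+=4\sqrt{R^2+\kappa d}/\varepsilon$. Each of $L,m,k$ is $O(\Lambda)$. Lemma 3(a) and $\beta\le\sqrt d/2$ give (8). The converse is Theorem 1. ∎

**Remark (All exponents occur).** Fix covariance matrices $\Sigma$ whose condition numbers are polynomial in $d$. Taking $\delta=d^{-\alpha}/6$ gives sources with covariance exactly $\Sigma$ and step complexity $d^{\alpha+o(1)}$, for every $\alpha\in[0,1/2]$. The Gaussian lies at the hard end of this range. Perturbations as small as $\delta=1/\log d$ already give polylogarithmic complexity.

### B. Failure of the Tangent Law

By (5) and the strict concavity of $\log\cos$, the optimal $N$-step schedule for $\mathcal N(0,\mathbf I)$ is the tangent law $\sigma_j=\tan(\pi j/(2N))$ of [2], [3]. We test it on another source with identity covariance.

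**Theorem 4.** *Let $X\mid s\sim\mathcal N(0,s\mathbf I)$ with $s\sim{\rm Unif}[5/6,7/6]$. A geometric schedule achieves TV error $\varepsilon$ in $O(\varepsilon^{-1}\log^3(d/\varepsilon))$ steps. The tangent law with $N=o(d^{1/4})$ has TV error at least $1/2-o(1)$.*

*Proof.* The density of $\log s$ has variation $7$, so $\beta\le21$ by Lemma 3(b). Dividing the range of $s$ into $d$ equal intervals and using (3) within each gives $I(s;X)\le\log d+1$. Corollary 1 proves the first claim.

For the second claim, we show that every step preserves the condition

$$|y|^2\le(d-4)(1+\sigma^2).\tag{9}$$

The posterior density $f$ of $P=1/(s+\sigma^2)$ is proportional to $P^{(d-4)/2}e^{-P|y|^2/2}$ on an interval $[P_-,P_+]$. Let $P_0=1/(1+\sigma^2)$. Convexity gives $P_+-P_0\ge P_0-P_-$. For $0\le t\le P_0-P_-$, condition (9) implies

$$\log\frac{f(P_0+t)}{f(P_0-t)}\ge t\Big(\frac{d-4}{P_0}-|y|^2\Big)\ge0.$$

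Hence $\bar P\ge P_0$. The step multiplies $y$ by the nonnegative number

$$1-\sigma(\sigma-\sigma')\bar P\le\frac{1+\sigma\sigma'}{1+\sigma^2}\le\sqrt{\frac{1+\sigma'^2}{1+\sigma^2}},$$

so (9) is preserved.

The tangent law has $\sigma_{N-1}\le2N/\pi=o(d^{1/4})$. Its first iterate satisfies (9) exactly when $|Z|^2-d\le(d-4)/\sigma_{N-1}^2-4$, which has probability $1-o(1)$. Thus $|\hat Y_0|^2\le d-4$ with probability $1-o(1)$. Under $q$, the probability of this event tends to $\mathbb P(s\le1)=1/2$. ∎

### C. Exponential Accuracy in a Constant Number of Steps

We return to the output KL divergence of [2]. By Theorem 1, it grows at least linearly in $d$ for every nondegenerate Gaussian when $N$ is fixed.

**Theorem 5.** *There is a fixed schedule with $N_0$ steps such that, for all sufficiently large multiples $d$ of a fixed integer, some mixture $q$ of three centered nondegenerate Gaussians and some $\Sigma_0\succ0$ satisfy*

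$${\rm TV}\big(q,\mathcal N(0,\Sigma_0)\big)\le e^{-cd},\qquad D_{\rm KL}(\hat p_0\|q)\le e^{-cd}.$$

*For the Gaussian with the same covariance as $q$, every $N_0$-step schedule has output KL divergence at least $d/(4N_0^2)$.*

The construction uses the fact that biased iterates are atypical for the main component. Two rare components can therefore dominate the posterior and steer the sampler to the correct output.

Split the coordinates into blocks of sizes $r$ and $\nu r$, and let $\Sigma_i={\rm diag}(A_i\mathbf I_r,B_i\mathbf I_{\nu r})$ for $i=0,1,2$. Suppose $y$ has mean squares $v_A,v_B$ on the two blocks. Up to a term independent of $i$, its negative log-likelihood under component $i$ at level $\sigma$ is $r\mathcal C_i$, where

$$\mathcal C_i=\mathsf k(v_A,A_i+\sigma^2)+\nu\,\mathsf k(v_B,B_i+\sigma^2),\qquad \mathsf k(v,w)=\tfrac12\Big(\frac vw-1-\log\frac vw\Big).\tag{10}$$

The *reference trajectory* starts at $\sigma_{N-1}Z$. It uses the linear step (4) of component 1 at every level except $\sigma_1$, where it uses that of component 2.

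**Lemma 4.** *One can choose a schedule, an integer $\nu$, and positive $A_i,B_i,c_*$, all independent of $r$, with the following properties. The reference trajectory ends at $\Sigma_0^{1/2}Z$. At each level $\sigma_1,\dots,\sigma_{N-1}$, evaluate (10) at the block variances of that trajectory. Then the component in use has cost at least $3c_*$ below both others.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 5.* Give components 1 and 2 weight $\omega=e^{-c_*r}$ each, and give component 0 the remaining weight. The TV claim is immediate, and the last claim is Theorem 1.

Write $\hat Y_0=F(Z)$. By (2), each step has a symmetric Jacobian bounded below by $\bar M\succeq c\mathbf I$. Hence $F$ is a diffeomorphism. With $\phi$ the standard Gaussian density,

$$\log\frac{\hat p_0(F(z))}{q(F(z))}=\log\phi(z)-\log\det\nabla F(z)-\log q(F(z)).\tag{11}$$

We have $|F(z)|\le C|z|$ and $q\ge(1-2\omega)\mathcal N(0,\Sigma_0)$. Thus (11) is always at most $C(d+|z|^2)$.

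Let $E$ be the event that both block mean squares of $Z$ are within a sufficiently small constant of $1$. Then $\mathbb P(E^c)\le e^{-cr}$ for large $r$. On $E$, we claim that each block of each iterate equals its reference value times $1+O(\omega)$.

Suppose this holds at one level. By continuity, the cost gaps at the actual iterate are at least $2c_*$. The posterior odds of either other component against the designated one are then at most $\omega^{-1}e^{-2c_*r}=\omega$. By (4), the claim holds at the next level.

The same posterior estimate and (2) give

$$\log\det\nabla F\ge\log\det\Sigma_0^{1/2}-Cd\omega\quad\text{on }E.$$

Also $|\Sigma_0^{-1/2}F(z)|^2\le|z|^2+Cd\omega$ there. So (11) is at most $Cd\omega$ on $E$. Taking expectations, with Cauchy–Schwarz on $E^c$, gives $D_{\rm KL}(\hat p_0\|q)\le Cd(\omega+\mathbb P(E^c)^{1/2})\le e^{-cd}$. ∎

## VI. Conclusion

The $\sqrt d$ cost of DDIM on Gaussian sources comes from their exactly specified spectra. Once the spectrum is uncertain, the source absorbs the sampler's variance bias, and the cost falls to the inverse size of that uncertainty. Consequently, the covariance-matched Gaussian neither bounds the output error from below nor reliably selects a schedule.

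Our matching lower bound is at constant accuracy, and we have not optimized the logarithmic factors or the constant $N_0$. Extending Theorem 2 to KL divergence and to estimated scores remains open.

## References

[1] J. Song, C. Meng, and S. Ermon, "Denoising diffusion implicit models," in *Proc. ICLR*, 2021.

[2] Q. Sun, H. V. Poor, and W. Zhang, "An elementary approach to scheduling in generative diffusion models," arXiv:2601.13602, 2026.

[3] A. Sabour, S. Fidler, and K. Kreis, "Align your steps: Optimizing sampling schedules in diffusion models," in *Proc. ICML*, 2024.

[4] S. Hurault, T. Moreau, and G. Peyré, "Geometry-aware discretization error of diffusion models," arXiv:2605.08392, 2026.

[5] Y. Jiao, N. Li, C. Cai, and G. Li, "Are first-order diffusion samplers really slower? A fast forward-value approach," arXiv:2512.24927.

[6] G. Li, Y. Wei, Y. Chi, and Y. Chen, "A sharp convergence theory for the probability flow ODEs of diffusion models," arXiv:2408.02320, 2024.

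[7] J. Liang, Z. Huang, and Y. Chen, "Low-dimensional adaptation of diffusion models: Convergence in total variation," arXiv:2501.12982, 2025.

[8] G. Reeves and H. D. Pfister, "Information-theoretic proofs for diffusion sampling," arXiv:2502.02305, 2025.

[9] M. J. Wainwright, "Denoising growth complexity: Data geometry and certified schedules for diffusion sampling," arXiv:2607.26285, 2026.

[10] A. Aghapour and E. Bayraktar, "Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV," arXiv:2605.07969, 2026.

[11] G. Li, C. Cai, and Y. Wei, "Dimension-free convergence of diffusion models for approximate Gaussian mixtures," arXiv:2504.05300, 2025.

[12] J. Liu, "Smoothed score queries and the complexity of sampling," arXiv:2605.27769, 2026.

[13] C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, and P. A. Parrilo, "Elliptic sampling: Optimal interpolant schedules for Gaussians and beyond," arXiv:2611.18542, 2026.

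[14] M. J. Wainwright and E. P. Simoncelli, "Scale mixtures of Gaussians and the statistics of natural images," in *Advances in Neural Information Processing Systems*, vol. 12, 1999.

[15] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, no. 6, 1997.

[16] C. Villani, "A short proof of the 'concavity of entropy power'," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

## Appendix A: Proof of Lemma 1

As in [6], we compare densities along the update. By scaling, take $\sigma=1$. Let $p_\theta$ be the conditional density of $Y=Y_1$, and put $T_\theta(y)=y-\Delta e_\theta(y)$. The identity

$$(\mu+1)\Big(1-\frac{\Delta}{\mu+1}\Big)^2=\mu\Big(1-\frac{\Delta^2}{\mu+1}\Big)+(1-\Delta)^2$$

shows that $T_\theta(Y)$ has law $\tilde p=q^{1,\Delta}*\mathcal N(0,(1-\Delta)^2\mathbf I)$.

By (2), $T$ is the gradient of a strongly convex function and is a diffeomorphism. Therefore

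$${\rm TV}(T_\#q_1,\tilde p)=\mathbb E(1-\varrho(Y))_+,\qquad \varrho(y)=\frac{\tilde p(Ty)\det\nabla T(y)}{q_1(y)}.$$

Put $w_\theta=e_\theta-\bar e$ and $u_\theta=\Delta M_\theta^{-1}w_\theta$, so that $T_\theta^{-1}(Ty)=y+u_\theta$. Given $\theta$, the density of $T_\theta(Y)$ at $Ty$ is $p_\theta(y+u_\theta)/\det M_\theta$. Bayes' rule gives $\varrho(y)=\mathbb E[\exp(-\ell_\theta)\mid y]$, where

$$\ell_\theta=u_\theta^\top e_\theta+\tfrac12u_\theta^\top\Gamma_\theta u_\theta+\log\det M_\theta-\log\det(\bar M+\Delta\Pi).$$

Thus $1-\varrho\le\bar\ell$. We bound the terms of $\bar\ell$ in turn.

First, $M_\theta^{-1}=\mathbf I+\Delta G_\theta$ and $0\preceq G_\theta\preceq2\mathbf I$. Hence

$$\begin{aligned}
\mathbb E[u_\theta^\top e_\theta\mid y]&=\Delta\operatorname{tr}\Pi+\Delta^2\operatorname{tr}(\bar G\Pi)+\Delta^2\mathbb E[w_\theta^\top(G_\theta-\bar G)e_\theta\mid y]\\
&\le\Delta\operatorname{tr}\Pi+\tfrac52\Delta^2\operatorname{tr}\Pi+\tfrac12\Delta^2\mathbb E\big[|(G_\theta-\bar G)e_\theta|^2\mid y\big].
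\end{aligned}$$

Second, $\frac12\mathbb E[u_\theta^\top\Gamma_\theta u_\theta\mid y]\le2\Delta^2\operatorname{tr}\Pi$.

Third, concavity of $\log\det$ and $\bar M\preceq\mathbf I$ give

$$\begin{aligned}
\mathbb E[\log\det M_\theta\mid y]-\log\det(\bar M+\Delta\Pi)&\le-\log\det(\mathbf I+\Delta\Pi^{1/2}\bar M^{-1}\Pi^{1/2})\\
&\le-\log\det(\mathbf I+\Delta\Pi)\\
&\le-\Delta\operatorname{tr}\Pi+\tfrac12\Delta^2\|\Pi\|_F^2.
\end{aligned}$$

The terms of order $\Delta$ cancel pointwise. The remaining upper bound is nonnegative and has expectation $\Delta^2\mathcal E$. ∎

## Appendix B: Proof of Lemma 2

Write $\mathcal I=I(\theta;Y_\sigma)$. This is finite and nonincreasing in $\sigma$. Let $\pi$ be the prior of $\theta$ and $p_\theta$ the conditional density of $Y_\sigma$. Let $\theta'$ be a second posterior draw, conditionally independent of $\theta$ given $Y_\sigma$.

### A. Posterior Fluctuation of the Precision

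We use a standard comparison of mutual information with Hellinger affinity; compare [15]. Let $H(\theta,\theta')=\int\sqrt{p_\theta p_{\theta'}}$. With respect to $\pi\otimes\pi\otimes{\rm d}y$, the triple $(\theta,\theta',Y_\sigma)$ has density $p_\theta p_{\theta'}/q_\sigma$. Its KL divergence from the probability density $\sqrt{p_\theta p_{\theta'}}/H$ equals $\mathcal I+\mathbb E\log H$. Hence $\mathbb E[-\log H]\le\mathcal I$.

Dropping the nonnegative contribution of the means in the Gaussian affinity formula gives

$$-\log H\ge\tfrac12\log\det\frac{\Gamma_\theta+\Gamma_{\theta'}}2-\tfrac14\log\det\Gamma_\theta-\tfrac14\log\det\Gamma_{\theta'}\ge\tfrac1{16}\|\Gamma_\theta-\Gamma_{\theta'}\|_F^2.$$

The last step uses the $1$-strong convexity of $-\log\det$ on $\{0\prec\Gamma\preceq\mathbf I\}$. Consequently,

$$\mathbb E\|\Gamma_\theta-\Gamma_{\theta'}\|_F^2\le16\mathcal I,\qquad \mathbb E\|\Gamma_\theta-\bar\Gamma\|_F^2\le8\mathcal I.\tag{12}$$

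### B. Bound on $Q$

Let $A=G_\theta-G_{\theta'}=M_\theta^{-1}(\Gamma_\theta-\Gamma_{\theta'})M_{\theta'}^{-1}$. Its operator norm is at most $2$, and $\mathbb E\|A\|_F^2\le256\mathcal I$ by (12). For fixed $\theta,\theta'$,

$$\log\int\exp\big(|Ae_\theta|^2/16\big)\,p_\theta=-\tfrac12\log\det(\mathbf I-A\Gamma_\theta A/8)\le\|A\|_F^2/8.$$

Apply the Donsker–Varadhan inequality conditionally on $(\theta,\theta')$, with reference law $p_\theta$. The mean KL cost is

$$I(\theta';Y_\sigma\mid\theta)\le I(\theta';Y_\sigma,\theta)=\mathcal I.$$

Jensen's inequality then yields

$$Q\le\mathbb E|Ae_\theta|^2\le16\mathcal I+2\mathbb E\|A\|_F^2\le528\mathcal I.\tag{13}$$

### C. Bounds on $V$ and $W$

Let $\mathsf h$ and $\mathsf J$ be the differential entropy and Fisher information of $q_\sigma$. We use the heat-flow identities [16]

$$\frac{{\rm d}\mathsf h}{{\rm d}\sigma^2}=\frac{\mathsf J}2,\qquad \frac{{\rm d}\mathsf J}{{\rm d}\sigma^2}=-\mathbb E\|\nabla^2\log q_\sigma(Y_\sigma)\|_F^2.$$

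They also hold for each $p_\theta$. Note that $V=\mathbb E\operatorname{tr}\Gamma_\theta-\sigma^2\mathsf J$. With primes denoting derivatives in $t=\log\sigma$, these identities and (2) give $\mathcal I'=-V$ and

$$V'=2V-2\mathbb E\|\Gamma_\theta\|_F^2+2\mathbb E\|\bar\Gamma-\Pi\|_F^2\ge2W-2V-16\mathcal I.\tag{14}$$

The inequality uses (12) and $\operatorname{tr}(\bar\Gamma\Pi)\le\operatorname{tr}\Pi$.

In particular, $\int_t^\infty V\le\mathcal I(t)$. Dropping $W$ from (14) and integrating gives

$$V(t)\le V(t+s)+(2+16s)\mathcal I(t).$$

Averaging over $s\in[0,1]$ yields $V(t)\le11\mathcal I(t)$.

Put $\mathcal I_-=I(\theta;Y_{\sigma_-})$. Integrating (14) over $J$ now gives $\int_JW\le(\frac{13}2+8L)\mathcal I_-$. Together with $\int_JV\le\mathcal I_-$ and (13), this proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We first record a bound for perturbing a prior. Let $\varpi$ be a density of variation at most $\mathcal V$ that vanishes outside an open set $O$. Suppose that $\Psi$ is smooth on $O$ with $\|\Psi\|_\infty\le\eta$. Suppose also that, for $0\le t\le1$, the map $F_t={\rm id}+t\Psi$ is injective and $\det\nabla F_t\ge1-\zeta\ge1/2$. Then

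$${\rm TV}((F_1)_\#\varpi,\varpi)\le\zeta+2\eta\mathcal V.\tag{15}$$

Indeed, the distance equals $\int_O(\varpi-(\varpi\circ F_1)\det\nabla F_1)_+$, which is at most $\zeta+\int_O|\varpi-\varpi\circ F_1|$. For a smooth function $\varpi$, integrate its derivative along $F_t$ and change variables to bound the last integral by $2\eta\mathcal V$. Mollification extends that bound to the general case.

*Part (b).* In the coordinates $a_i=\log s_i$, shrinkage adds

$$\Psi_i(a)=\log\Big(1-\frac{\Delta^2\sigma^2}{e^{a_i}+\sigma^2}\Big).$$

This is increasing in $a_i$ and has absolute value at most $4\Delta^2/3$. Apply (15) with $\zeta=0$, conditionally on $\xi$, and then apply data processing.

*Part (a).* Assume $\delta>0$, since the case $\delta=0$ is immediate. We show that shrinkage is almost a small change of the coefficients $a$.

Work in one band, with center $c_i$, and regard $g=g_a$ as a polynomial in $v$. The conditional eigenvalue is $f=\mu(1+g)$, where $\mu=c_i(1+v/2)$. Shrinkage replaces it by

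$$\tilde f=\mu(1+g-\Delta^2\psi),\qquad \psi=\frac{(1+g)\sigma^2}{f+\sigma^2}.$$

For power series in $v$, let $\|\cdot\|_1$ be the sum of the absolute coefficients. This norm is submultiplicative. Since $\|g\|_1\le1/6$, we have $f=c_i(1+z)$ with $\|z\|_1\le3/4$. A geometric series gives $\|\sigma^2/(f+\sigma^2)\|_1\le4$. Hence $\psi=\sum_n\psi_nv^n$ satisfies $\|\psi\|_1\le5$.

Define $\Psi(a)=-\Delta^2(\psi_0,\dots,\psi_{k-1})$ in each band. Because $|v|\le1/2$, the omitted tail of $\psi$ is at most $5\cdot2^{-k}\le5/d$. Also $\tilde f\ge5\mu/8$. The eigenvalue with coefficients $a+\Psi(a)$ therefore differs from $\tilde f$ by a relative amount of at most $8\Delta^2/d\le1/2$. By (3), this replacement costs at most $2\Delta^2$ in TV.

Next,

$$\frac{\partial\psi}{\partial a_{i,n}}=v^n\frac{\sigma^4}{(f+\sigma^2)^2}.$$

Thus $F_t={\rm id}+t\Psi$ is triangular on the coefficient cube, with diagonal derivatives in $[1-\Delta^2,1]$. It is injective, and its determinant is at least $1-mk\Delta^2$.

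The uniform prior has variation $mk^2/\delta$. If $mk\Delta^2\le1/2$, apply (15) with $\eta=5\Delta^2$ and $\zeta=mk\Delta^2$. Otherwise use ${\rm TV}\le1\le2mk\Delta^2$. In both cases, data processing gives

$$\beta\le2+2mk+10mk^2/\delta\le11mk^2/\delta.$$

For the information bound, divide each coefficient interval into $d$ equal parts. Let $\Xi$ record $\xi$ and the cell containing $a$. Its entropy is at most $\log K+mk\log d$. Within a cell, conditional eigenvalues differ from those at the center by a relative amount of at most $1/(2d)$. Using the Gaussian at the center as a reference law, (3) gives $I(\theta;X\mid\Xi)\le1$. The chain rule completes the proof. ∎

## Appendix D: Proof of Lemma 4

We choose $\tau>0$ small, then an integer $n$ large, and finally $\nu$ large. Put $h=2/(3\tau n)$. In the order visited, the levels are

$$\infty,\quad\frac1h,\quad\frac1{2h},\quad\dots,\quad\frac1{nh}=\frac{3\tau}2,\quad\tau,\quad0.$$

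Set

$$A_1=1,\qquad B_1=\frac{\tau}{2\sqrt\nu},\qquad A_2=8,\qquad B_2=\tfrac89B_1.$$

Define $A_0,B_0>0$ to be the output variances of the reference trajectory. It remains to verify the cost inequalities.

### A. Variances Along the Trajectory

In the first block, the first $n$ angle increments in (5) are each at most $h$ and sum to at most $\pi/2$. Their squared cosines have product $1-O(h)$. The next increment is $\tau/2+O(\tau^3)$. Therefore

$$A_0=(1+\tau^2)\Big(1-\frac{\tau^2}4\Big)\Big(\frac8{8+\tau^2}\Big)^2+O(\tau^4+h)=1+\frac{\tau^2}2+O(\tau^4+h).$$

Fix $\tau\le1/60$ small enough that $1+\tau^2/4\le A_0\le2$ for all large $n$.

For the second block, expand (5) as $\nu\to\infty$. Each angle increment is $\sqrt{B_1}(1+O(B_1))$ times the corresponding increment of $1/\sigma$. Thus $v_B=\sigma^2+xB_1+O(1/\nu)$, where

$$x=1-\frac1j\ \text{ at }\sigma=\frac1{jh},\qquad x=\frac89-\frac{2h\tau}3\ \text{ at }\sigma=\tau.$$

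The last step gives $B_0=O(1/\nu)$. Hence, as $\nu\to\infty$,

$$\mathcal C_i\longrightarrow\mathcal C_i^\infty=\mathsf k(v_A,A_i+\sigma^2)+\frac{\tau^2(x-x_i)^2}{16\sigma^4},\qquad(x_0,x_1,x_2)=(0,1,\tfrac89).\tag{16}$$

### B. Comparison of the Costs

At level $1/(jh)$, we have $v_A\le1+\sigma^2$. The function $\mathsf k(v,w)$ is strictly increasing in $w\ge v$, so the first term of (16) strictly favors component 1. The second term weakly favors it over component 0 when $j\ge2$, and over component 2 when $j\ge18$.

For the remaining cases, fix $j$ and let $n\to\infty$. Then $\sigma\to\infty$ and $v_A=\sigma^2+x+o(1)$, so

$$4\sigma^4\mathcal C_i^\infty=(A_i-x)^2+\tfrac14\tau^2(x-x_i)^2+o(1).$$

For $j=1$, this gives

$$4\sigma^4(\mathcal C_0^\infty-\mathcal C_1^\infty)=A_0^2-1-\tau^2/4+o(1)\ge\tau^2/4+o(1).$$

For $j\le17$, it gives $4\sigma^4(\mathcal C_2^\infty-\mathcal C_1^\infty)\ge48-\tau^2/4+o(1)$. Thus, for large $n$, component 1 has strictly the smallest cost at all levels $1/(jh)$.

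At level $\tau$, we have $v_A\in[1/2,2]$, and hence $\mathcal C_2^\infty\le\frac12\log18+h^2/36<2$. For $i=0,1$, we have $|x-x_i|\ge1/9$, so $\mathcal C_i^\infty\ge1/(1296\tau^2)>2$. Component 2 therefore has strictly the smallest cost there.

Fix such an $n$. These finitely many strict inequalities persist for a sufficiently large integer $\nu$. Take $3c_*$ to be the smallest gap. ∎
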